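\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ubce}{\mathrm{UBCE}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\simw}{\stackrel{\mathsf{w}}{\sim}}
\newcommand{\simp}{\stackrel{\mathsf{p}}{\sim}}

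\begin{document}

\title[A short convergence proof for the block Jacobi methods]{A short convergence proof for the complex block Jacobi methods under the generalized serial pivot strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short, self-contained proof of the theorem of Begovi\'{c}~Kova\v{c} and Hari on the convergence of the complex block Jacobi method for Hermitian matrices under the generalized serial pivot strategies. As in their work, the singular values of the diagonal blocks of the unitary transformations are assumed to be at least some $c>0$. One operator inequality replaces the estimates of the earlier proofs. It also gives a closed-form bound: for $m$ diagonal blocks, three sweeps multiply the squared off-norm by at most $1-c^{(m-1)(m-2)}$. Convergence of the iterates, and the convergence criterion for Jacobi-type processes, are then derived under the original hypotheses.
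\end{abstract}

\maketitle

\section{Introduction}

The Jacobi method diagonalizes a Hermitian matrix by a sequence of plane rotations. Forsythe and Henrici~\cite{FoHe60} proved that the row-cyclic and column-cyclic methods converge to diagonal form if the cosines of the rotation angles stay away from zero. Henrici and Zimmermann~\cite{HeZi68} represented a sweep by a linear operator and bounded its norm in terms of a product of cosines. Other cyclic orderings were treated in~\cite{Han63,Naz75,ShSc89}.

The block methods diagonalize a larger submatrix in each step. Drma\v{c}~\cite{Drmac07} found the block counterpart of the cosine condition and proved convergence under the serial strategies. Hari~\cite{Hari15} used block Jacobi operators to cover the strategies weakly equivalent to the serial ones. Hari and Begovi\'{c}~Kova\v{c} introduced the much larger class of generalized serial strategies, and proved convergence for the real block method~\cite{HaBe17}, the complex element-wise method~\cite{HaBe21}, and the complex block method~\cite{BeHa24}. The central result of~\cite{BeHa24} is its Theorem~4.1. It states that, under the cosine condition, a product of $d+1$ block Jacobi operators has norm at most a constant $\mu<1$, where $d$ counts the cyclic shifts that lead from the given ordering to a serial ordering with permutations. For the proof, the reader is referred to the real case~\cite{HaBe17}.

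The difficult part of that theory is the bound for one column-wise sweep with permutations inside the columns. The shortest proof of it that we know is that of~\cite[Theorem~3.1]{HaBe21}, for blocks of order one. It is an induction on the number of columns. Each pivot element of the last column is expanded into a main term and a sum of terms coming from the leading submatrix. That sum is estimated by the Cauchy--Schwarz inequality, and two cases are distinguished according to the share of the norm held by the last column.

We keep the induction and remove these estimates. If the sweep is written as $\cJ=\cS\cT$, where $\cS$ processes the last column, then a bound for $\cJ\cJ^*$ requires only the action of $\cS$ on the matrices whose leading submatrix is \emph{zero}. For those matrices the unwanted sum vanishes, and each pivot block is an original block times a product of cosine blocks. This is Lemma~\ref{lem:column}. The argument is the same for blocks and for elements, and for real and complex matrices. The constant has the product form found by Henrici and Zimmermann, and the way two contraction factors are combined is modelled on the estimate of Smith, Solmon and Wagner~\cite{SSW77} for products of orthogonal projectors. The passage to the other orderings uses the known ideas of commuting, shifting, reversing and relabelling~\cite{Han63,ShSc89,Hari15,HaBe17}, which we prove in a few lines. We add the observation that $d+1$ can be replaced by $\min\{d+1,3\}$.

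There are five further sections. Section~\ref{sec:method} fixes the notation, and Section~\ref{sec:annihilators} collects three elementary properties of the annihilators. Section~\ref{sec:conv} contains the proofs of Theorems~4.1, 4.2 and~4.4 of~\cite{BeHa24}, and Section~\ref{sec:type} the proof of its Theorem~6.1 on Jacobi-type processes. Section~\ref{sec:concl} concludes the paper. No result from the convergence theory of Jacobi methods is assumed.

\section{The complex block Jacobi method}\label{sec:method}

Let $\pi=(n_1,\ldots,n_m)$, $m\geq2$, be a partition of $n$. Matrices of order $n$ are written as $A=(A_{rs})$, with $A_{rs}\in\C^{n_r\times n_s}$. For a \emph{pivot pair} $(i,j)$, $1\leq i<j\leq m$, the \emph{pivot submatrix} $\widehat{A}_{ij}$ consists of the blocks $A_{ii}$, $A_{ij}$, $A_{ji}$, $A_{jj}$. A matrix that agrees with $I_n$ outside this submatrix is an \emph{elementary block matrix} with pivot pair $(i,j)$.

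For a Hermitian matrix $A$, the block Jacobi method is the iteration
\begin{equation}\label{jacobi}
A^{(k+1)}=(U^{(k)})^*A^{(k)}U^{(k)},\quad k\geq0,\qquad A^{(0)}=A.
\end{equation}
Here $U^{(k)}$ is a unitary elementary block matrix with pivot pair $(i(k),j(k))$, chosen to make $\widehat{A}^{(k+1)}_{i(k)j(k)}$ diagonal. Progress is measured by $\off(A)=\|A-\diag(A)\|_F$.

An \emph{ordering} $\cO$ is a sequence that lists each of the $M=m(m-1)/2$ pivot pairs once. The cyclic strategy $I_{\cO}$ repeats $\cO$ periodically, and each repetition is a \emph{sweep}.

If $U$ is a unitary elementary block matrix, then $U_{ii}U_{ii}^*=I-U_{ij}U_{ij}^*$ and $U_{jj}^*U_{jj}=I-U_{ij}^*U_{ij}$, so $U_{ii}$ and $U_{jj}$ have the same smallest singular value. For $0<c\leq1$, we write $U\in\cU(c)$ if
\[
\sigma_{\min}(U_{ii})=\sigma_{\min}(U_{jj})\geq c.
\]
This condition is symmetric in $i$ and $j$, and it is inherited by $U^*$.

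The class $\ubce_\pi(\varrho)$, $0<\varrho\leq1$, of~\cite{BeHa24} is defined by the same condition with $c$ replaced by $\varrho\gamma_{ij}$, where
\[
\gamma_{ij}=\max\left\{\frac{3}{\sqrt{(n_j+1)(4^{n_i}+6n_j-1)}},\ \binom{n_i+n_j}{n_i}^{-1/2}\right\}.
\]
Since $2^{-n/2}<\gamma_{ij}<1$, we have
\begin{equation}\label{ubce}
\ubce_\pi(\varrho)\subseteq\cU(c_{\pi,\varrho}),\qquad c_{\pi,\varrho}=\varrho\min_{i<j}\gamma_{ij},\qquad \varrho\,2^{-n/2}<c_{\pi,\varrho}<1.
\end{equation}
It is therefore enough to work with $\cU(c)$.

\section{Block Jacobi annihilators and operators}\label{sec:annihilators}

Let $\cZ(A)$ denote the matrix $A$ with its diagonal blocks set to zero, and let $\cV=\{\cZ(A)\mid A\in\C^{n\times n}\}$. We equip $\cV$ with the Frobenius inner product. For an operator on $\cV$, the symbol $\|\cdot\|_2$ is the induced norm, and $\preceq$ is the positive semidefinite order.

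\begin{Definition}
Let $U$ be a unitary elementary block matrix with pivot pair $(i,j)$, and let $\Pi$ be the orthogonal projector of $\C^n$ onto the coordinates of the blocks $i$ and $j$. The \emph{block Jacobi annihilator} $\cR(U)$ is given by
\begin{equation}\label{ann}
\cR(U)X=U^*(X-\Pi X\Pi)U,\qquad X\in\cV.
\end{equation}
A product $\cR(U_M)\cdots\cR(U_1)$, where the pivot pairs of $U_1,\ldots,U_M$ form the ordering $\cO$, is a \emph{block Jacobi operator}. The set of such products with all $U_l\in\cU(c)$ is denoted by $\mathbf{J}_{\cO}(c)$.
\end{Definition}

Since $\Pi$ commutes with $U$, the annihilator forms $X'=U^*XU$ and erases its pivot submatrix. For $r,s\notin\{i,j\}$, the remaining blocks are
\begin{equation}\label{blocks}
X'_{rs}=X_{rs},\qquad X'_{rj}=X_{ri}U_{ij}+X_{rj}U_{jj},\qquad X'_{jr}=U_{ij}^*X_{ir}+U_{jj}^*X_{jr},
\end{equation}
together with those obtained by interchanging $i$ and $j$. Thus $\cR(U)$ maps $\cV$ into $\cV$. The same formulas show that, for every $A\in\C^{n\times n}$,
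\begin{equation}\label{link}
\cR(U)\cZ(A)\ \text{ equals }\ \cZ(U^*AU)\ \text{ with the blocks $(i,j)$ and $(j,i)$ set to zero.}
\end{equation}
Hence $\cR(U)$ is the annihilator of~\cite[Definition~3.1]{BeHa24}. There the entries of $X\in\cV$ are arranged into a vector, which does not affect any norm.

\begin{Lemma}\label{lem:basic}
The annihilators have the following properties.
\begin{itemize}
\item[(i)] $\|\cR(U)X\|_F^2=\|X\|_F^2-\|X_{ij}\|_F^2-\|X_{ji}\|_F^2$ for $X\in\cV$. In particular, $\|\cR(U)\|_2\leq1$.
\item[(ii)] $\cR(U)^*=\cR(U^*)$.
\item[(iii)] Annihilators whose pivot pairs have no common index commute.
\end{itemize}
\end{Lemma}

\begin{proof}
On $\C^{n\times n}$, formula~\eqref{ann} is the product of two commuting maps, the orthogonal projector $X\mapsto X-\Pi X\Pi$ and the unitary map $X\mapsto U^*XU$. This gives (i) and (ii). In (iii), the two transformations and their two projectors $\Pi$ commute with one another.
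\end{proof}

\section{Convergence under the generalized serial pivot strategies}\label{sec:conv}

We recall the orderings from~\cite{HaBe17,BeHa24}. The set $\cB_c^{(m)}$ consists of the orderings that take the columns from left to right, in any order within a column. That is, $(i,j)$ precedes $(r,s)$ whenever $j<s$. In the orderings from $\cB_r^{(m)}$, the pair $(i,j)$ precedes $(r,s)$ whenever $i>r$. These two sets and the reverses of their elements make up $\cB_{sp}^{(m)}$, the \emph{serial orderings with permutations}.

Brackets denote concatenation of finite sequences of pairs, and $\cO^t$ denotes $t$ consecutive copies of $\cO$. An \emph{admissible transposition} swaps two adjacent pairs that have no common index. We write $\cW\sim\cW'$ if such transpositions turn the sequence $\cW$ into $\cW'$. A \emph{shift} replaces an ordering $[\cO_1,\cO_2]$ by $[\cO_2,\cO_1]$. We write $\cO\simw\cO'$ if a chain of admissible transpositions and shifts leads from $\cO$ to $\cO'$. We write $\cO\simp\cO'$ if $\cO'$ arises from $\cO$ by relabelling the indices $1,\ldots,m$, where $(j,i)$ is identified with $(i,j)$.

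The set $\cB_{sg}^{(m)}$ of \emph{generalized serial orderings} consists of all $\cO$ such that
\begin{equation}\label{chain}
\cO\simp\cO'\simw\cO''\quad\text{or}\quad\cO\simw\cO'\simp\cO'',\qquad\text{for some }\cO'\text{ and some }\cO''\in\cB_{sp}^{(m)}.
\end{equation}

\subsection{The bound for the block Jacobi operators}

For $0<c\leq1$ set
\[
\mu_m(c)=\sqrt{1-c^{(m-1)(m-2)}}<1.
\]

\begin{Theorem}\label{tm:main}
Let $\cO\in\cB_{sg}^{(m)}$, and let the chain in~\eqref{chain} contain $d$ shifts. If $0<c\leq1$, $t\geq\min\{d+1,3\}$ and $\cJ_1,\ldots,\cJ_t\in\mathbf{J}_{\cO}(c)$, then
\[
\|\cJ_t\cdots\cJ_1\|_2\leq\mu_m(c).
\]
In particular, for transformations from $\ubce_\pi(\varrho)$ the norm is at most $\mu_{\pi,\varrho}=\mu_m(c_{\pi,\varrho})$, and
\[
0\leq\mu_{\pi,\varrho}<\widetilde{\mu}_{n,\varrho}<1,\qquad\text{where}\quad\widetilde{\mu}_{n,\varrho}=\sqrt{1-(\varrho\,2^{-n/2})^{n^2}}.
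\]
\end{Theorem}

The case $t=d+1$ is \cite[Theorem~4.1]{BeHa24}. The proof rests on two lemmas, one analytic and one combinatorial.

\begin{Lemma}\label{lem:column}
If $\cO\in\cB_c^{(m)}$ and $\cJ\in\mathbf{J}_{\cO}(c)$, then $\|\cJ\|_2\leq\mu_m(c)$.
\end{Lemma}

\begin{proof}
We use induction on $m$. For $m=2$ we have $\cJ=0$. Let $m\geq3$, and set
\[
a=c^{(m-2)(m-3)},\qquad b=c^{2(m-2)}.
\]
Write $\cJ=\cS\cT$, where $\cS$ is the product of the last $m-1$ annihilators. Their pivot pairs are $(p_1,m),\ldots,(p_{m-1},m)$, in the order of application. Let $\cQ$ be the orthogonal projector on $\cV$ that keeps only the last block row and the last block column.

First we show that
\begin{equation}\label{star}
\|\cS\cQ\|_2^2\leq1-b.
\end{equation}
Let $X=\cQ X$, and let $X^{(l)}$ be the result of applying the first $l$ annihilators of $\cS$ to $X$. Let $C_l$ be the $(m,m)$ block of the $l$th transformation. For $r,s\notin\{p_1,\ldots,p_l,m\}$ we have
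\[
X^{(l)}_{rs}=0,\qquad X^{(l)}_{rm}=X_{rm}C_1\cdots C_l,\qquad X^{(l)}_{mr}=(C_1\cdots C_l)^*X_{mr}.
\]
This follows from~\eqref{blocks} by induction on $l$, because $X^{(l-1)}_{rp_l}=0$ and $X^{(l-1)}_{p_lr}=0$. Take $r=p_{l+1}$, where $0\leq l\leq m-2$. By Lemma~\ref{lem:basic}(i), step $l+1$ lowers the squared norm by at least $b(\|X_{rm}\|_F^2+\|X_{mr}\|_F^2)$. These amounts add up to $b\|X\|_F^2$, which proves~\eqref{star}.

The transformations in $\cT$ have the form $U=\diag(U_0,I_{n_m})$, and
\[
\cR(U)\begin{bmatrix}X_0&Y\\Z&0\end{bmatrix}=\begin{bmatrix}\cR(U_0)X_0&U_0^*Y\\ZU_0&0\end{bmatrix}.
\]
So $\cT$ is the orthogonal sum of a unitary operator on the range of $\cQ$ and a block Jacobi operator for an ordering from $\cB_c^{(m-1)}$ on the kernel of $\cQ$. By the induction hypothesis, the squared norm of the latter is at most $1-a$. With $\cI$ denoting the identity, this means that $\cT\cT^*\preceq(1-a)\cI+a\cQ$. Using $\|\cS\|_2\leq1$ and~\eqref{star}, we get
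\[
\cJ\cJ^*\preceq(1-a)\,\cS\cS^*+a\,(\cS\cQ)(\cS\cQ)^*\preceq\big(1-a+a(1-b)\big)\cI=(1-ab)\,\cI.
\]
Since $ab=c^{(m-1)(m-2)}$, the induction is complete.
\end{proof}

Only part (i) of the next lemma is needed for the case $t=d+1$.

\begin{Lemma}\label{lem:shift}
Let $\cO\simw\cO'$ by a chain with $d$ shifts.
\begin{itemize}
\item[(i)] There are sequences $\cW_1$, $\cW_2$ such that $\cO^{d+1}\sim[\cW_1,\cO',\cW_2]$.
\item[(ii)] If $d\geq2$, the same is true with $\cO^3$ in place of $\cO^{d+1}$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) Use induction on the length of the chain. An admissible transposition in an ordering can be made in each of its copies. A shift costs one more copy, since
\[
[\cO_1,\cO_2]^{t+1}=[\cO_1,[\cO_2,\cO_1]^t,\cO_2].
\]

(ii) Mark each term of $\cO^{d+1}$ with the number of its copy, and let the marks move with the terms. For a pair $e$, let $h(e)$ be the mark that it carries in the segment $\cO'$ of $[\cW_1,\cO',\cW_2]$.

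Let $e$ and $f$ be distinct pairs with a common index. The subsequence of all terms equal to $e$ or $f$ is not changed by admissible transpositions. The two such terms in $\cO'$ are neighbours in that subsequence, so $|h(e)-h(f)|\leq1$. Any two disjoint pairs both meet a third pair. Hence all values of $h$ lie among three consecutive copies. Delete the terms of the other copies from every sequence on the way from $\cO^{d+1}$ to $[\cW_1,\cO',\cW_2]$. Each transposition either remains admissible or disappears, and the segment $\cO'$ is untouched.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:main}]
For a sequence $\cW=e_1,\ldots,e_q$ of pairs, let $\nu(\cW)$ be the supremum of $\|\cR(U_q)\cdots\cR(U_1)\|_2$ over all partitions with $m$ parts and all $U_l\in\cU(c)$ with pivot pairs $e_l$. By Lemma~\ref{lem:basic}, we have $\nu([\cW_1,\cW,\cW_2])\leq\nu(\cW)$, and $\nu$ is invariant under reversal and under admissible transpositions. It is also invariant under relabelling. Indeed, relabelling amounts to a similarity with a block permutation matrix, which preserves the Frobenius norm and only reorders the partition.

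Lemma~\ref{lem:column} gives $\nu\leq\mu_m(c)$ on $\cB_c^{(m)}$. The relabelling $r\mapsto m+1-r$ maps $\cB_c^{(m)}$ onto $\cB_r^{(m)}$, so the bound holds on all of $\cB_{sp}^{(m)}$. In either case of~\eqref{chain}, Lemma~\ref{lem:shift} now yields $\nu(\cO^t)\leq\nu(\cO'')\leq\mu_m(c)$. The last assertion follows from~\eqref{ubce} and $(m-1)(m-2)\leq n^2$.
\end{proof}

\subsection{The convergence results}

\begin{Theorem}\label{tm:off}
Let $A$ be Hermitian, and let $\cO$, $d$, $c$, $t$ be as in Theorem~\ref{tm:main}. Let $A'$ be the result of $t$ sweeps of~\eqref{jacobi} under $I_{\cO}$, with all transformations in $\cU(c)$. Then
\[
\off(A')\leq\mu_m(c)\off(A).
\]
For transformations from $\ubce_\pi(\varrho)$, this holds with the constant $\mu_{\pi,\varrho}<\widetilde{\mu}_{n,\varrho}<1$.
\end{Theorem}

\begin{proof}
By~\eqref{link}, $\cZ(A^{(k+1)})=\cR(U^{(k)})\cZ(A^{(k)})$. Every diagonal block becomes diagonal during the first sweep and remains so. Therefore
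\[
\off(A')=\|\cZ(A')\|_F\leq\mu_m(c)\|\cZ(A)\|_F\leq\mu_m(c)\off(A).\qedhere
\]
\end{proof}

Convergence of the diagonal depends on the \emph{core algorithm}, which diagonalizes the pivot submatrix. As in~\cite{BeHa24}, we take for it a convergent element-wise Jacobi method with rotation angles $|\phi|\leq\pi/4$. A rotation that annihilates the element $h_{pq}$ of a Hermitian matrix $H$ does not increase the off-norm, and its only effect on the diagonal is
\begin{equation}\label{rot}
h_{pp}'=h_{pp}+|h_{pq}|\tan\phi,\qquad h_{qq}'=h_{qq}-|h_{pq}|\tan\phi.
\end{equation}
Let $W$ be the elementary block matrix that accumulates the rotations of one block step. If there are infinitely many, $W$ is a limit point of the partial products.

The transformation $U^{(k)}$ is obtained by permuting the columns of $W$. Following~\cite{Drmac07}, one computes the QR factorization with column pivoting of $[W_{ii}\ W_{ij}]$, whose $r$th stage swaps the columns $r$ and $r'\geq r$, for $1\leq r\leq n_i$. The core algorithm has \emph{attribute} $\mathsf{R}$~\cite[Definition~4.3]{BeHa24} if these swaps are applied to the pivot submatrix of $W$ only from the first stage with $r'>n_i$ onwards. If there is no such stage, then $U^{(k)}=W$. This is the only consequence of the attribute that we use.

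Once the off-norm is small, each diagonal element is said to be \emph{affiliated} with the eigenvalue of $A$ nearest to it.

\begin{Theorem}\label{tm:global}
Let $A$ be Hermitian, and let~\eqref{jacobi} be carried out under a generalized serial strategy. Let all $U^{(k)}$ belong to $\cU(c)$ for some $0<c\leq1$, for instance to $\ubce_\pi(\varrho)$.
\begin{itemize}
\item[(i)] We have $\off(A^{(k)})\to0$, for any core algorithm.
\end{itemize}
If the core algorithm is the element-wise method above and has attribute $\mathsf{R}$, then $A^{(k)}$ converges to a diagonal matrix of the eigenvalues of $A$ in each of the following cases:
\begin{itemize}
\item[(ii)] the eigenvalues of $A$ are simple;
\item[(iii)] for all large $k$, the diagonal elements affiliated with any one multiple eigenvalue lie in a single diagonal block.
\end{itemize}
\end{Theorem}

\begin{proof}
The off-norm is nonincreasing, so (i) follows from Theorem~\ref{tm:off}.

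For the rest, we may assume that $A$ is not a multiple of the identity. Let $\delta$ be the least distance between its distinct eigenvalues, and let $\epsilon=\delta/(5n)$. Suppose that $H$ is unitarily similar to $A$ and $\off(H)\leq\epsilon$. By Weyl's inequality, the eigenvalues of $A$, counted with multiplicities, can be arranged into a diagonal matrix $\Lambda(H)$ with $\|\diag(H)-\Lambda(H)\|_2\leq\off(H)$. Hence
\begin{equation}\label{near}
\|H-\Lambda(H)\|_2\leq2\off(H).
\end{equation}
As $2\epsilon<\delta$, the matrix $\Lambda(H)$ is unique and records the affiliations. By~\eqref{rot}, a Jacobi rotation moves each diagonal element of $H$ by at most $\epsilon$. Since $3\epsilon<\delta$, \emph{it does not change $\Lambda(H)$}.

Take $k$ large, so that $\off(A^{(k)})\leq\epsilon$, and set $\Lambda=\Lambda(A^{(k)})$. In both cases (ii) and (iii), different diagonal blocks of $\Lambda$ have no common eigenvalue. The matrix $H=W^*A^{(k)}W$ arises from $A^{(k)}$ by Jacobi rotations and possibly a passage to the limit. So $\off(H)\leq\epsilon$ and $\Lambda(H)=\Lambda$. By~\eqref{near},
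\[
\|\Lambda W-W\Lambda\|_2=\|(\Lambda-A^{(k)})W+W(H-\Lambda)\|_2\leq4\epsilon.
\]
The entries of $\Lambda W-W\Lambda$ are $(\lambda_p-\lambda_q)w_{pq}$. Hence the entries of $W_{ij}$ have modulus at most $4\epsilon/\delta<1/n$, and its columns have norm less than $1/\sqrt{n}$.

At each stage of the QR factorization of $[W_{ii}\ W_{ij}]$, the rows still to be reduced are orthonormal and vanish in the columns already chosen. So the unreduced part of the next pivot column has norm at least $1/\sqrt{n}$, and that column cannot come from $W_{ij}$. By attribute $\mathsf{R}$, we have $U^{(k)}=W$, and thus $\Lambda(A^{(k+1)})=\Lambda$. The sequence $\Lambda(A^{(k)})$ is therefore eventually constant, and (i) and~\eqref{near} complete the proof.
\end{proof}

\begin{Corollary}\label{cor:element}
Under any generalized serial strategy, the element-wise complex Jacobi method with angles $|\phi|\leq\pi/4$ converges to a diagonal matrix for every Hermitian $A$ of order $n\geq2$. Three sweeps multiply the squared off-norm by at most $1-2^{-(n-1)(n-2)/2}$.
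\end{Corollary}

\begin{proof}
Apply Theorem~\ref{tm:off} with $\pi=(1,\ldots,1)$ and $c=1/\sqrt2$. Every step is a Jacobi rotation, so $\Lambda(A^{(k)})$ is eventually constant, and~\eqref{near} applies.
\end{proof}

For $n=4$ the factor is $7/8$, in place of the value $27/28$ that the earlier theory gives in~\cite[Propositions~4 and~5]{BeHa17}.

\section{The general Jacobi-type process}\label{sec:type}

Now let
\begin{equation}\label{type}
A^{(k+1)}=(T^{(k)})^*A^{(k)}T^{(k)},\quad k\geq0,\qquad A^{(0)}=A,
\end{equation}
where $T^{(k)}$ is a nonsingular elementary block matrix with pivot pair $(i,j)=(i(k),j(k))$. It need not be unitary, nor diagonalize the pivot submatrix. The hypotheses are those of~\cite[Section~6]{BeHa24}.
\begin{itemize}
\item[\textbf{A1}] The strategy is $I_{\cO}$ with $\cO\in\cB_{sg}^{(m)}$.
\item[\textbf{A2}] $T^{(k)}-U^{(k)}\to0$ for some unitary elementary block matrices $U^{(k)}$ with the same pivot pairs.
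\item[\textbf{A3}] $\sigma=\liminf_{k\to\infty}\sigma_{\min}(T^{(k)}_{ii})>0$.
\end{itemize}
They imply that $U^{(k)}\in\cU(\sigma/2)$ for all large $k$.

\begin{Theorem}\label{tm:type}
Let $A\neq0$ be Hermitian, and let the process~\eqref{type} satisfy \textbf{A1}--\textbf{A3}. Then
\[
\frac{\off(\widehat{A}^{(k+1)}_{i(k)j(k)})}{\|A^{(k)}\|_F}\to0\qquad\text{if and only if}\qquad\frac{\off(A^{(k)})}{\|A^{(k)}\|_F}\to0.
\]
\end{Theorem}

We deduce this from a perturbed form of Theorem~\ref{tm:global}(i).

\begin{Lemma}\label{lem:perturbed}
Let $(B^{(k)})$ be a bounded sequence such that $B^{(k+1)}=(U^{(k)})^*B^{(k)}U^{(k)}+F^{(k)}$ and $\off(F^{(k)})\to0$. Let the pivot pairs satisfy \textbf{A1}, and let $U^{(k)}\in\cU(c)$ for a fixed $c>0$ and all large $k$. Then $\off(\widehat{B}^{(k+1)}_{i(k)j(k)})\to0$ if and only if $\off(B^{(k)})\to0$.
\end{Lemma}

\begin{proof}
The second condition clearly implies the first. Assume the first, and set $X_k=\cZ(B^{(k)})$ and $x_k=\|X_k\|_F$. By~\eqref{link}, $X_{k+1}=\cR(U^{(k)})X_k+o(1)$. Annihilators do not increase the norm, so Theorem~\ref{tm:main} gives
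\[
x_{3M(q+1)}\leq\mu_m(c)\,x_{3Mq}+o(1),\qquad q\to\infty.
\]
The sequence is bounded and $\mu_m(c)<1$, so taking the upper limit shows that $x_{3Mq}\to0$. Since $x_{k+1}\leq x_k+o(1)$, it follows that $x_k\to0$.

Finally, each diagonal block of $B^{(k)}$ belonged to a transformed pivot submatrix within the last $M$ steps, and has since been changed only by the perturbations. Hence its off-norm also tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tm:type}]
Set $B^{(k)}=A^{(k)}/\|A^{(k)}\|_F$. By \textbf{A2},
\[
A^{(k+1)}/\|A^{(k)}\|_F=(U^{(k)})^*B^{(k)}U^{(k)}+o(1).
\]
Taking norms gives $\|A^{(k+1)}\|_F/\|A^{(k)}\|_F\to1$. Therefore $B^{(k+1)}=(U^{(k)})^*B^{(k)}U^{(k)}+o(1)$, and the two conditions of the theorem are equivalent to the two conditions of Lemma~\ref{lem:perturbed}.
\end{proof}

\begin{Corollary}\label{cor:bounded}
Let $A^{(k+1)}=(T^{(k)})^*A^{(k)}T^{(k)}+E^{(k)}$, where \textbf{A1}--\textbf{A3} hold, the sequence $(A^{(k)})$ is bounded, and $\off(E^{(k)})\to0$. Then $\off(\widehat{A}^{(k+1)}_{i(k)j(k)})\to0$ if and only if $\off(A^{(k)})\to0$.
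\end{Corollary}

\begin{proof}
Apply Lemma~\ref{lem:perturbed} with $B^{(k)}=A^{(k)}$ and $F^{(k)}=E^{(k)}+o(1)$.
\end{proof}

\section{Conclusion and open problems}\label{sec:concl}

Under the cosine condition, the only estimate needed for the contraction of the block Jacobi operators is Lemma~\ref{lem:column}. The rest follows from the symmetries of the annihilators. The applications to normal and $J$-Hermitian matrices in~\cite{BeHa24} use this theory through the statements proved here as Theorem~\ref{tm:global} and Corollary~\ref{cor:bounded}, and we have not repeated them.

We do not know whether two sweeps suffice in Theorem~\ref{tm:main} for every generalized serial ordering. We also leave open whether the hypothesis on multiple eigenvalues in Theorem~\ref{tm:global}(iii) can be dropped.

\end{document}
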